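# Fast risk bounds from the training loss of on-line algorithms, for bounded mixable losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For a bounded mixable loss, we prove that a fixed weighted combination of the hypotheses generated by any on-line algorithm on $n$ i.i.d. examples overfits by at most $O(K/n)$ plus the sampling error of one fixed hypothesis. Here $K$ is their description length, and the training loss of each hypothesis is measured on the more recent half of its training set. Each hypothesis on its own can overfit by order $\sqrt{K/n}$. For exp-concave losses, such as the square loss, the combination is an ordinary average.

As a consequence, averaging empirical risk minimizers along the sample, with order-independent tie-breaking, attains the optimal expected excess risk $O((\ln|\mathcal F|)/n)$ over any finite class $\mathcal F$. With linearly increasing weights this rate also holds in probability. The worst-case tail is then polynomial, with exponent exactly $1/4$.

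## 1 Introduction

A learning algorithm that is run incrementally on $n$ i.i.d. examples leaves behind an ensemble of hypotheses. Cesa-Bianchi and Gentile [5], following [15, 4], bound the risk of a hypothesis extracted from this ensemble by the loss its members incur on examples they have not yet seen. Such a bound cannot show that the ensemble is better than its typical member.

We show that, for bounded mixable losses, one can use instead the loss on examples the members have *already been trained on*. For every on-line algorithm, a fixed combination $\overline H$ of the ensemble satisfies, with probability at least $1-\delta$,

$$\mathrm{risk}(\overline H)\le R_n+\sqrt{\frac{2\ln(2/\delta)}{n}}+O\!\left(\frac{K+\ln(2/\delta)}{n}\right).$$

Here $R_n$ averages the loss of each hypothesis on the more recent half of its own training set, and $K$ is an average description length. For hypotheses from a finite class $\mathcal F$ one can take $K=\ln|\mathcal F|$. If the algorithm ignores the order of its examples, a bound of the same form holds for the ordinary training loss.

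The complexity $K$ does not appear under the square root, although we assume neither a small training loss, nor stability, nor a convex class. No hypothesis *selected* from the ensemble can satisfy such a bound in general. For example, take the square loss, the label $0$, and the $M$ coordinate functions of a uniform instance in $\{0,1\}^M$, where $2\le M\le 2^n$. All of them have risk $1/2$, while the expected smallest training loss is $1/2-\Omega(\sqrt{(\ln M)/n})$.

Our main application is to empirical risk minimization (ERM) over a nonconvex class. For the square loss and a finite $\mathcal F$, the optimal excess risk has order $(\ln|\mathcal F|)/n$ [19]. Rules that return a member of $\mathcal F$ can only guarantee order $\sqrt{(\ln|\mathcal F|)/n}$ [1, 10]. We prove that plain ERM, with order-independent tie-breaking, reaches the optimal rate when averaged along the sample with linearly increasing weights. The rate holds in expectation, and it is exceeded by a factor $\rho\ge2$ with probability $O(\rho^{-1/4}\ln^{3/2}\rho)$. The result extends to infinite classes through their local Rademacher complexity. We also show that the exponent $1/4$ is exact, and that mixability is necessary for our training-loss bound among continuous convex losses with compact decision space and finitely many labels.

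Two earlier ideas underlie the first bound. The closest work is that of Mhammedi, Grünwald and Guedj [16], who compare a hypothesis with estimators trained on earlier data; see also [21]. Their bound contains a term of the form $\sqrt{VK/n}$, where $V$ measures instability, so it is fast for stable algorithms. The second idea is that averaging under a curved loss gains an amount proportional to the spread of the hypotheses [11, 1, 14, 8]. Our observation is that, within one on-line run, this gain pays for the instability. The tail bound for ERM needs a further argument, based on a first-passage estimate.

The optimal rate for finite classes is also attained by procedures designed for the purpose. These include progressive mixtures [10], the star algorithm [1], $Q$-aggregation [12], and on-line learning with shifted losses [8]; see [9] for a recent comparison. The last three have exponential tails, which averaged ERM does not. However, all of them weight the whole class or optimize a modified objective, whereas here the learner is left unchanged. In realizable classification, voting a few ERMs is known to remove a logarithmic factor [18]. For mixable losses the gain is polynomial.

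**Notation.** Examples $Z_t=(X_t,Y_t)$ are i.i.d. with law $P$. A hypothesis is a map $h:\mathcal X\to\mathcal D$, and the loss is a function $\ell:\mathcal D\times\mathcal Y\to[0,1]$. We write $\ell_h(x,y)=\ell(h(x),y)$ and $\mathrm{risk}(h)=P\ell_h$. The norm of $L_2(P)$ is $\|\cdot\|$, and $P_t$ is the empirical distribution of $Z_1,\dots,Z_t$. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. All selections and suprema are assumed measurable.

## 2 A bound on the risk of the average hypothesis

An on-line algorithm starts from a hypothesis $H_0$ and outputs $H_t$ after reading $Z_t$. It may be randomized and may keep any memory. Let $\mathcal A_t$ be the $\sigma$-field generated by $Z_1,\dots,Z_t,H_0,\dots,H_t$. We only use the fact that later examples are independent of $\mathcal A_t$.

The loss is *$\eta$-mixable* [20] if, for all predictions $a_1,\dots,a_k$ and probability weights $p_1,\dots,p_k$, some $a\in\mathcal D$ satisfies

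$$\ell(a,y)\le-\frac1\eta\ln\sum_j p_j\,e^{-\eta\ell(a_j,y)}\qquad\text{for all }y. \tag{1}$$

This property is preserved when $\eta$ decreases. In Sections 2 and 3 we assume it for some $0<\eta\le1$. If $\mathcal D$ is convex and $e^{-\eta\ell(\cdot,y)}$ is concave, we take $a=\sum_jp_ja_j$. This applies to the square loss on $[0,1]$ with $\eta=1/2$.

Write $t'=\lfloor t/2\rfloor$ and $m_t=t-t'$. Probability weights $p_1,\dots,p_n$, extended by $p_t=0$ for $t>n$, are *admissible* if

$$p_{2s}+p_{2s+1}\le5p_s\quad(s\ge1),\qquad q:=\sum_{t=1}^n\frac{p_t}{m_t}\le\frac4n. \tag{2}$$

The *linear weights* $p_t=2t/(n(n+1))$ are admissible. So are the weights proportional to $5^{-j}$ on the times $t=\lfloor n/2^j\rfloor\ge1$, because $m_t\ge n/(3\cdot2^j)$ at those times. The second choice uses only $\lfloor\log_2n\rfloor+1$ hypotheses, whose training sets have total size at most $2n$.

Fix admissible weights. The *average hypothesis* $\overline H$ predicts on $x$ the value given by (1) for $H_1(x),\dots,H_n(x)$. Let $\ell_t=\ell_{H_t}$, and let $\widehat P_t$ be the empirical distribution of the *window* $Z_{t'+1},\dots,Z_t$. Our sample statistic is

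$$R_n=\sum_{t=1}^np_t\,\widehat P_t\ell_t .$$

The analysis also uses the mean risk and the spread of the ensemble,

$$\mu=\sum_tp_tP\ell_t,\qquad V=\sum_tp_td_t^2,\qquad\text{where }d_t=\Big\|\ell_t-\sum_rp_r\ell_r\Big\| .$$

**Lemma 1** *For every ensemble,*

$$\mathrm{risk}(\overline H)\le\mu-\frac\eta3V\qquad\text{and}\qquad\sum_tp_t\|\ell_t-\ell_{t'}\|^2\le12V+\frac4n .$$

*Proof.* Fix an example $z$. Let $\xi$ equal $\ell_t(z)$ with probability $p_t$, and set $\psi(\theta)=\ln\mathbb Ee^{-\theta\xi}$. For $\theta\ge0$, $\psi''(\theta)$ is the variance of $\xi$ under a tilted law whose density is at least $e^{-\theta}$. Hence $\psi''(\theta)\ge e^{-\theta}\,\mathrm{Var}\,\xi$. Integrating twice,

$$\psi(\eta)\ge-\eta\,\mathbb E\xi+(e^{-\eta}-1+\eta)\,\mathrm{Var}\,\xi\ge-\eta\,\mathbb E\xi+\frac{\eta^2}3\mathrm{Var}\,\xi .$$

By (1), $\ell_{\overline H}(z)\le-\psi(\eta)/\eta$. Integration over $z$ proves the first claim.

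For $t\ge2$ we have $\|\ell_t-\ell_{t'}\|^2\le2d_t^2+2d_{t'}^2$. By (2), these terms contribute at most $2V+10V$. The term $t=1$ contributes at most $p_1\le q\le4/n$. ∎

Set $\lambda=\eta/36$ and

$$N_n=\sum_tp_t(P-\widehat P_t)\ell_{t'},\qquad U_t=(P-\widehat P_t)(\ell_t-\ell_{t'})-\lambda\|\ell_t-\ell_{t'}\|^2 .$$

Then $\mu=R_n+N_n+\sum_tp_tU_t+\lambda\sum_tp_t\|\ell_t-\ell_{t'}\|^2$. In Lemma 1 the two multiples of $V$ now cancel, leaving

$$\mathrm{risk}(\overline H)\le\mu-\frac\eta3V\le R_n+N_n+\sum_tp_tU_t+\frac1{9n}. \tag{3}$$

To measure complexity, let $\pi_t$ be any $\mathcal A_{t'}$-measurable distribution on hypotheses. Let $Q_t$ be the conditional law of $H_t$ given $\mathcal A_{t'}$ and the window, and assume $Q_t\ll\pi_t$. Define

$$K_t=\max\Big\{0,\ \ln\frac{dQ_t}{d\pi_t}(H_t)\Big\},\qquad\overline K=\frac1q\sum_t\frac{p_t}{m_t}K_t .$$

For countably many hypotheses, $K_t$ is at most the description length $\ln(1/\pi_t(H_t))$. The priors enter only the bound and are not needed to compute $\overline H$.

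**Theorem 2** *Let the loss be $[0,1]$-valued and $\eta$-mixable, with $\eta\le1$. Fix any on-line algorithm, admissible weights, and $\delta,\theta\in(0,1]$, and set $L=\ln(2/\delta)$. Each of the following holds with probability at least $1-\delta$:*

$$\mathrm{risk}(\overline H)\le R_n+\sqrt{\frac{2L}n}+\frac{145(\overline K+L)}{\eta n}, \tag{4}$$

$$\mathrm{risk}(\overline H)\le(1+\theta)R_n+\frac{61L}{\theta n}+\frac{290(\overline K+L)}{\eta n}. \tag{5}$$

*Moreover,* $\ \mathbb E\,\mathrm{risk}(\overline H)\le\mathbb ER_n+(144\,\mathbb E\overline K+1)/(\eta n)$.

Occam and PAC-Bayes bounds for a single hypothesis have the shape of (5), but there the complexity is also divided by $\theta$. If $\pi_t$ is the conditional law of $H_t$ given $\mathcal A_{t'}$, then $\mathbb EK_t$ is at most one plus the conditional mutual information between $H_t$ and its window. The theorem is therefore linear in information, while the general single-hypothesis bound [22] involves a square root.

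*Proof.* Let $\phi$ be a fixed function with values in $[-1,1]$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $Pe^{-\lambda\phi}\le\exp(-\lambda P\phi+\lambda^2\|\phi\|^2)$. By independence,

$$\mathbb E\exp\Big(\lambda m_t\big[(P-\widehat P_t)\phi-\lambda\|\phi\|^2\big]\Big)\le1 .$$

Apply this conditionally on $\mathcal A_{t'}$ to $\phi=\ell_h-\ell_{t'}$, integrate over $h\sim\pi_t$, and change measure to $Q_t$. This yields $\mathbb E\exp(\lambda m_tU_t-K_t)\le1$. Convexity of the exponential, with weights $p_t/(qm_t)$, then gives

$$\mathbb E\exp\Big(\frac\lambda q\sum_tp_tU_t-\overline K\Big)\le1. \tag{6}$$

Since $q/\lambda\le144/(\eta n)$, with probability at least $1-\delta/2$ the last two terms of (3) sum to at most $145(\overline K+L)/(\eta n)$.

Next write

$$N_n=\sum_{i=1}^n\big(Pg_i-g_i(Z_i)\big),\qquad g_i=\sum_{t:\ t'<i\le t}\frac{p_t}{m_t}\,\ell_{t'} .$$

Each $g_i$ is $\mathcal A_{i-1}$-measurable, so the summands are martingale differences. The range of $g_i$ lies in $[0,w_i]$, where $w_i$ is the sum of its coefficients. We have $w_i\le4/n$ and $\sum_iw_i=1$. The Hoeffding–Azuma inequality gives $N_n\le\sqrt{2L/n}$ with probability at least $1-\delta/2$, which proves (4). The bound in expectation follows from (3), $\mathbb EN_n=0$, and Jensen's inequality applied to (6).

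For (5), since $g_i\ge0$, we have $Pe^{\beta(Pg_i-g_i)}\le e^{\beta^2Pg_i^2/2}$ for every $\beta>0$. Also, by (2),

$$\sum_iPg_i^2\le\frac4n\sum_tp_tP\ell_{t'}\le\frac4n\Big(5\mu+\frac4n\Big).$$

Choose $\beta=\theta n/30$. With probability at least $1-\delta/2$,

$$N_n\le\frac{\theta\mu}3+\frac4{15n}+\frac{30L}{\theta n}.$$

Let $\mu'=\mu-\eta V/3$. Since $V\le\sum_tp_t\|\ell_t\|^2\le\mu$, we have $\theta\mu/3\le\theta\mu'/2$. Substitute into (3), solve for $\mu'$, and use $(1-\theta/2)^{-1}\le1+\theta\le2$. ∎

Call an algorithm *order-blind* if the conditional law of $H_t$ given $Z_1,\dots,Z_t$ is invariant under permutations of these examples. Any batch learner becomes order-blind when it is retrained on a shuffled copy of each prefix. Let $T_n=\sum_tp_tP_t\ell_t$ be the average ordinary training loss.

**Corollary 3** *If the algorithm in Theorem 2 is order-blind, then $\mathbb ER_n=\mathbb ET_n$. With $L=\ln(3/\delta)$, with probability at least $1-\delta$,*

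$$\mathrm{risk}(\overline H)\le T_n+2\sqrt{\frac{2L}n}+\frac{145(\overline K+L)}{\eta n}.$$

*Proof.* Given $H_t$ and the unordered first $t$ examples, the window is a sample without replacement of size $m_t$. Hence $(\widehat P_t-P_t)\ell_t$ is centered. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [7, Theorem 4]. Thus this variable is sub-Gaussian with parameter $1/(2\sqrt{m_t})$.

By Hölder's inequality, $R_n-T_n$ is sub-Gaussian with parameter $\sum_tp_t/(2\sqrt{m_t})\le\sqrt q/2\le1/\sqrt n$. So $R_n-T_n\le\sqrt{2L/n}$ with probability at least $1-\delta/3$. Combine this with (4) at level $2\delta/3$. ∎

## 3 Averaging empirical risk minimizers

Let $\mathcal F$ be a class, not necessarily convex, that contains a risk minimizer $f^*$. In this section $H_0\in\mathcal F$ is fixed, and $H_t$ minimizes $P_t\ell_f$ over $\mathcal F$. Ties are broken by a deterministic rule that ignores the order of the examples.

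For finite $\mathcal F$, Section 2 already gives the fast rate in expectation, since $\mathbb ET_n\le\mathrm{risk}(f^*)$. However, the excess risk of $\overline H$ can be negative, so this says nothing about typical samples. The tail bound of Corollary 3 still contains a term of order $1/\sqrt n$, which we now remove.

Let $\Phi=\{\ell_f-\ell_g:f,g\in\mathcal F\}$ and

$$\Phi_m=\{\alpha\phi:\ \phi\in\Phi,\ 0\le\alpha\le1,\ \|\alpha\phi\|^2\le K/m\}.$$

For $K\ge1$, we say that $\mathcal F$ has *local complexity at most $K$* if, with independent uniform signs $\epsilon_i$,

$$\mathbb E\sup_{\phi\in\Phi_m}\Big|\sum_{i=1}^m\epsilon_i\phi(Z_i)\Big|\le K\qquad\text{for all }m\le n. \tag{7}$$

This is the usual critical-radius condition [2]. By Bernstein's inequality for finite maxima, a finite class satisfies it with $K=3\ln(2|\mathcal F|^2)$. By chaining, a loss class with uniform $L_2$ entropy $O(\varepsilon^{-\beta})$, where $0<\beta<2$, satisfies it with $K=O(n^{\beta/(2+\beta)})$.

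Write $W_t(\phi)=\sum_{i\le t}(P\phi-\phi(Z_i))$. Let $\Gamma_t$ be the smallest number such that

$$|W_t(\phi)|\le\Gamma_t\big(\sqrt{Kt}\,\|\phi\|+K\big)\qquad\text{for all }\phi\in\Phi. \tag{8}$$

The next two lemmas are standard in kind, and we include their short proofs.

**Lemma 4** *Assume (7), and let $m\le n$ and $L\ge1$. Each of the following holds with probability at least $1-e^{-L}$:*

*(a) $\Gamma_t\lesssim L$ for all $m/2\le t\le m$;*

*(b) $\sum_{i\le m}\phi(Z_i)^2\lesssim L(m\|\phi\|^2+K)$ for all $\phi\in\Phi$.*

*In particular, $\mathbb E\Gamma_t^2\lesssim1$.*

*Proof.* We use the following consequence of Bousquet's inequality [3]. If $\Xi$ is the supremum of $\sum_{i\le m}g(Z_i)$ over centered functions $g$ with $|g|\le1$ and variance at most $v$, then $\ln\mathbb Ee^{\Xi}\le3\,\mathbb E\Xi+mv$.

Let $\Xi_t=\sup_{\phi\in\Phi_m}|W_t(\phi)|$. Symmetrization gives $\mathbb E\Xi_m\le2K$, so $\ln\mathbb Ee^{\Xi_m/2}\le4K$. Since $\Xi_t$ is a submartingale, Doob's inequality gives $\max_{t\le m}\Xi_t\le8K+2L\le10KL$ with probability at least $1-e^{-L}$.

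Symmetrization and contraction [13] give $\mathbb E\sup_{\Phi_m}|W_m(\phi^2)|\le8K$. The same argument then yields $\sup_{\Phi_m}\sum_{i\le m}\phi(Z_i)^2\lesssim KL$ with probability at least $1-e^{-L}$.

For a general $\phi\in\Phi$, apply these bounds to $\alpha\phi$ with $\alpha=\min\{1,\sqrt{K/m}/\|\phi\|\}$. ∎

**Lemma 5** *Let $S_0=0,S_1,\dots,S_N$ be a martingale whose increments are bounded by $2$ in absolute value and have conditional variance at least $v>0$. For every $a>0$,*

$$\mathbb P\Big(\min_{k\le N}S_k>-a\Big)\le\frac{3(a+2)}{\sqrt{vN}} .$$

*Proof.* Let $b=\sqrt{vN}$. We may assume $b\ge2$. Let $\tau$ be the first exit time from $(-a,b)$, truncated at $N$. Then $S_\tau$ has mean zero and lies in $[-a-2,b+2]$. Hence $\mathbb P(S_\tau\ge b)\le(a+2)/b$, and

$$v\,\mathbb E\tau\le\mathbb ES_\tau^2\le(a+2)(b+2).$$

It follows that $\mathbb P(\tau=N)\le2(a+2)/b$. The event in the statement implies $S_\tau\ge b$ or $\tau=N$. ∎

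We also use Freedman's maximal inequality [6]. If a martingale starts at zero, has increments bounded by $2$, and has total conditional variance at most $v$, then its maximum exceeds $a$ with probability at most $\exp(-a^2/(2v+4a/3))$.

**Theorem 6** *Let the loss be $[0,1]$-valued and $\eta$-mixable, with $\eta\le1$. Let $\mathcal F$ have local complexity at most $K$, and let the ensemble consist of order-blind empirical risk minimizers as above. For any admissible weights,*

$$\mathbb E\,\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)\lesssim\frac K{\eta n}. \tag{9}$$

*For the linear weights and every $\rho\ge2$,*

$$\mathbb P\Big(\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)>\rho\,\frac K{\eta n}\Big)\lesssim\frac{(\ln\rho)^{3/2}}{\rho^{1/4}}. \tag{10}$$

For the square loss, the theorem gives the minimax rates $(\ln|\mathcal F|)/n$ for finite classes [19] and $n^{-2/(2+\beta)}$ under the entropy condition above [17].

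The idea behind (10) is as follows. Suppose the ensemble stays close to one hypothesis that is far from $f^*$. The empirical advantage of that hypothesis over $f^*$ then behaves like a random walk with large steps and no positive drift. Such a walk is likely to become negative, which an empirical risk minimizer cannot allow. So the ensemble must be either close to $f^*$ or spread out, and in the second case Lemma 1 gives a gain.

*Proof.* Apply (8) to the window at time $t$. With a variable $\Gamma$ distributed as $\Gamma_{m_t}$, this gives

$$U_t\le\Big(\frac{\Gamma^2}{4\lambda}+\Gamma\Big)\frac K{m_t}.$$

Thus $\sum_tp_t\,\mathbb EU_t\lesssim K/(\eta n)$. Now (9) follows from (3), since $\mathbb EN_n=0$ and $\mathbb ER_n=\mathbb ET_n\le\mathrm{risk}(f^*)$.

For (10), fix $\kappa\ge16$ and set $L=\ln\kappa$. We show that, outside probability $O(L/\sqrt\kappa)$,

$$\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)\lesssim\frac{L^2\kappa^2K}{\eta n}. \tag{11}$$

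Taking $\kappa$ to be a small constant times $\sqrt\rho/\ln\rho$ then proves (10) for large $\rho$. For bounded $\rho$ the claim is trivial. Since the excess risk is at most one, we may assume $n\ge C_0L^2\kappa^2K$ for a large universal constant $C_0$.

*Step 1: reduction.* Let $\phi_t=\ell_t-\ell_{f^*}$ and $B=\sqrt{KnV}+K$. We repeatedly use

$$\|\phi_t-\phi_r\|\le d_t+d_r,\qquad\sum_tt\,d_t^2\le n^2V,\qquad0\le tP\phi_t\le W_t(\phi_t). \tag{12}$$

The last two inequalities hold because $f^*$ minimizes the risk and $H_t$ minimizes the empirical risk. By Lemma 1,

$$n\big(\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)\big)\le\frac2n\sum_tW_t(\phi_t)-\frac{\eta nV}3 .$$

Maximizing over $V$ shows that (11) follows from

$$\frac1n\sum_tW_t(\phi_t)\lesssim L\kappa B. \tag{13}$$

Let $u=\lceil n/\kappa\rceil$, so that $u\le n/8$. By (12), the mean of $d_s^2+d_{s'}^2$ over $u<s\le2u$ is at most $5\kappa^2V$. On every sample, therefore, at least half of these indices satisfy

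$$d_s^2+d_{s'}^2\le10\kappa^2V. \tag{14}$$

The probability that (13) fails is thus at most twice the average, over $s$, of the probability that (13) fails and (14) holds. From now on we fix $s\in(u,2u]$ and prove (13) on the event (14), after discarding events of total probability $O(L/\sqrt\kappa)$. None of the probability estimates below conditions on (14).

Let $\sigma^2$ be the variance of $\phi_s$ under $P$. It is $\mathcal A_s$-measurable.

*Step 2: uniform estimates.* Apply Lemma 4(a) on $O(L)$ dyadic ranges, Markov's inequality to $\sum_{t<s'}\Gamma_t^2$, and Lemma 4(b) at $m=s$. Outside probability $O(L/\kappa)$,

$$\max_{s'\le t\le n}\Gamma_t\lesssim L,\qquad\sum_{t\le n}\Gamma_t^2\lesssim L^2n,\qquad v:=\sum_{i\le s}\phi_s(Z_i)^2\lesssim L(s\|\phi_s\|^2+K). \tag{15}$$

Since $s\ge C_0L^2K$, inequalities (8) and (12) give $P\phi_s\le\frac12(\|\phi_s\|+\sqrt{K/s})$ when $C_0$ is large. Together with $\|\phi_s\|\le\sigma+P\phi_s$, this yields $\|\phi_s\|\le2\sigma+\sqrt{K/s}$. Hence $v\lesssim L(s\sigma^2+K)$.

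*Step 3: the deviation at time $s$.* For $t\le s$, let

$$\Omega_t=W_t(\phi_s)-\frac tsW_s(\phi_s).$$

Given the unordered first $s$ examples, $\phi_s$ and $v$ are fixed, and $\Omega_t$ is a centered sum sampled without replacement. The comparison used in Corollary 3 bounds its conditional moment generating function by $e^{\beta^2v}$ for $0\le\beta\le1/2$. By convexity, the same bound holds for $\frac1s\sum_{t\le s}\Omega_t$. Outside probability $2/\kappa$,

$$\max\Big\{\Omega_{s'},\ \frac1s\sum_{t\le s}\Omega_t\Big\}\lesssim\sqrt{vL}+L\lesssim L(\sigma\sqrt u+K). \tag{16}$$

Now write

$$\Big(1-\frac{s'}s\Big)W_s(\phi_s)=\Omega_{s'}+(W_s-W_{s'})(\phi_{s'})+(W_s-W_{s'})(\phi_s-\phi_{s'}).$$

Given $\mathcal A_{s'}$, the middle term is a sum of i.i.d. centered variables. Their standard deviation is that of $\phi_{s'}$, which is at most $\sigma+d_s+d_{s'}$. Outside probability $1/\kappa$, this term is therefore $\lesssim(\sigma+d_s+d_{s'})\sqrt{sL}+L$.

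By (8) and (15), the last term is $\lesssim L(\sqrt{Ks}\,(d_s+d_{s'})+K)$. By (14), $\sqrt{Ks}\,(d_s+d_{s'})\lesssim\sqrt\kappa B$. Since $s'\le s/2$, we obtain

$$W_s(\phi_s)\lesssim L(\sigma\sqrt u+\sqrt\kappa B). \tag{17}$$

*Step 4: a bound in terms of $\sigma$.* By (8), (12), (14), (15) and the Cauchy–Schwarz inequality,

$$\frac1n\sum_t|W_t(\phi_t-\phi_s)|\lesssim L\big(\sqrt{KnV}+\sqrt{Kn}\,d_s+K\big)\lesssim L\kappa B .$$

The terms $W_t(\phi_s)$ with $t\le s$ are controlled on average by (16) and (17). For $t>s$, apply Freedman's inequality given $\mathcal A_s$. Outside probability $1/\kappa$, all the differences $W_t(\phi_s)-W_s(\phi_s)$ are $\lesssim\sigma\sqrt{nL}+L$. Consequently,

$$\frac1n\sum_tW_t(\phi_t)\lesssim L(\sigma\sqrt n+\kappa B). \tag{18}$$

It remains to prove that $\sigma\sqrt n\lesssim\kappa B$.

*Step 5: a martingale that follows the ensemble.* Let $t_j=2^js$, $G_0=\phi_s$ and $\bar d_0=d_s$. For $j\ge1$ with $t_j<n$, let $G_j$ and $\bar d_j$ be the means of $\phi_r$ and $d_r$ over $t_{j-1}<r\le t_j$. Then $G_j$ is $\mathcal A_{t_j}$-measurable. By (12), $\bar d_j\le n\sqrt V/t_{j-1}$ for $j\ge1$. Including (14) for $j=0$, we have

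$$\bar d_j\lesssim2^{-j}\kappa\sqrt V. \tag{19}$$

Set $\widetilde G_j=G_j$ if the standard deviation of $G_j$ under $P$ lies in $[\sigma/2,2\sigma]$, and $\widetilde G_j=\phi_s$ otherwise. For $s\le t\le n$, define

$$S_t=\sum_{j:\ t_j<t}\big(W_{t\wedge t_{j+1}}-W_{t_j}\big)(\widetilde G_j).$$

Given $\mathcal A_s$, this is a martingale with increments bounded by $2$ and conditional variances in $[\sigma^2/4,4\sigma^2]$.

Let $a=C_1L\sigma\sqrt u$, where the large constant $C_1$ is fixed below. Work on the $\mathcal A_s$-measurable event $\{\sigma\sqrt u\ge1\}$. By Lemma 5, outside probability $O(L/\sqrt\kappa)$, the first time $\tau$ with $S_\tau\le-a$ is at most $s+n/2$. In that case $\tau+u\le n$. Freedman's inequality, applied from time $\tau$, shows that outside a further probability $1/\kappa$,

$$S_t\le-a/2\qquad\text{for all }\tau<t\le\tau+u. \tag{20}$$

*Step 6: conclusion.* Suppose that $\sigma\sqrt n>C_2\kappa B$ for a large constant $C_2$. Then $\sigma\sqrt u\ge1$, so (20) applies. Moreover,

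$$\|G_j-\phi_s\|\le\bar d_j+d_s\lesssim\kappa\sqrt V\le\kappa B/\sqrt n<\sigma/C_2 .$$

Hence $\widetilde G_j=G_j$ for every $j$. For $t>s$ we can therefore write

$$W_t(\phi_t)-W_s(\phi_s)-S_t=W_s(\phi_t-\phi_s)+\sum_{j:\ t_j<t}\big(W_{t\wedge t_{j+1}}-W_{t_j}\big)(\phi_t-G_j).$$

Each $\phi_t-G_j$ is a mean of elements of $\Phi$. By (8) and (15), the right-hand side is

$$\lesssim L\sum_{j:\ t_j<t}\Big(\sqrt{Kt_j}\,(d_t+\bar d_j)+K\Big)\lesssim L\big(\sqrt{Kt}\,d_t+\sqrt\kappa B\big).$$

The last step uses (19), two geometric sums, and the fact that there are $O(L)=O(\sqrt\kappa)$ indices $j$.

Combine this estimate with (12), (17) and (20). For $\tau<t\le\tau+u$,

$$0\le W_t(\phi_t)\le-\frac{C_1}2L\sigma\sqrt u+CL\big(\sigma\sqrt u+\sqrt\kappa B+\sqrt{Kt}\,d_t\big),$$

where $C$ does not depend on $C_1$ or $C_2$. By (12), the mean of $\sqrt{Kt}\,d_t$ over these $u$ times is at most $\sqrt{Kn^2V/u}\le\sqrt\kappa B$.

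Taking $C_1\ge2C+2$ and averaging gives $\sigma\sqrt u\le2C\sqrt\kappa B$. Hence $\sigma\sqrt n\le2C\kappa B$, a contradiction when $C_2>2C$. Therefore $\sigma\sqrt n\le C_2\kappa B$, and (18) proves (13). ∎

## 4 Lower bounds

We first show that the exponent in (10) is exact. The mechanism, a long excursion of a random walk, is the one Audibert [1] used against progressive mixtures.

**Proposition 7** *Consider the square loss, the linear weights and ordinary averaging. There is $c>0$ such that, for every $\rho\ge1$ and all sufficiently large $n$, some distribution and some class of two hypotheses make the ERM ensemble satisfy*

$$\mathbb P\big(\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)\ge\rho/n\big)\ge c\rho^{-1/4}.$$

*Proof.* Let $\varepsilon=1/(4\sqrt n)$ and $b=4\rho/\sqrt n\le1/2$. The labels are Bernoulli with mean $\frac12+\varepsilon$. The hypotheses are the constants $\frac12-b$ and $f^*=\frac12+b$. If $w$ is the total weight of the times at which $H_t=f^*$, then

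$$\mathrm{risk}(\overline H)-\mathrm{risk}(f^*)=4b(\varepsilon-bw)(1-w).$$

This is at least $b\varepsilon=\rho/n$ whenever $w\le1/(32\rho)$.

Let $\alpha=1/(8\sqrt\rho)$ and $n\ge1/\alpha$. If zeros outnumber ones at every time in $[\alpha n,n]$, then $w\le2\alpha^2=1/(32\rho)$. After scaling, the lead of the zeros converges to a Brownian motion with drift $-1/2$. That process exceeds $\sqrt\alpha$ at time $\alpha$ with probability bounded below by a constant.

Starting from height $a\in(0,1]$, the process remains positive for one time unit with probability $F(a-\frac12)-e^aF(-a-\frac12)$, where $F$ is the standard normal distribution function. This expression is positive on $(0,1]$ and has positive derivative at zero, so it is at least a constant times $a$. The limiting probability of our event is therefore at least a constant times $\sqrt\alpha$. ∎

Next we show that mixability cannot be dropped. The argument is an i.i.d. version of Vovk's lower bound for prediction with expert advice [20].

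**Proposition 8** *Let $\mathcal Y$ be finite, let $\mathcal D$ be a compact convex subset of a Euclidean space, and let each $\ell(\cdot,y)$ be continuous and convex. Suppose that $\ell$ is not $\eta$-mixable. Then there is $\gamma>0$ such that, for all large $n$, some distribution and finite class $\mathcal F$ satisfy*

$$\inf_{h:\mathcal X\to\mathcal D}\mathrm{risk}(h)\ge\mathbb ET_n+\frac{\ln|\mathcal F|}{\eta n}+\frac\gamma2 ,$$

*where $T_n$ is the training loss of the ERM ensemble, with any weights.*

For such losses, then, a uniform bound $\mathbb E\,\mathrm{risk}\le\mathbb ET_n+C(\ln|\mathcal F|)/n+o(1)$ is attainable by some conversion exactly when the loss is mixable. If the largest mixability constant is $\eta\le1$, the best $C$ lies between $1/\eta$ and $144/\eta$.

*Proof.* Let $\nu$ be a finitely supported distribution on $\mathcal D$ for which (1) fails, and let $g(y)$ be the right-hand side of (1). By compactness,

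$$\gamma=\min_a\max_y\big(\ell(a,y)-g(y)\big)>0 .$$

The minimax theorem gives a label distribution with $\mathbb E\ell(a,Y)\ge\mathbb Eg(Y)+\gamma$ for every $a$. Let the instance consist of $|\mathcal F|$ independent draws from $\nu$, independent of the label, and let $\mathcal F$ be the coordinate functions. Every hypothesis, in $\mathcal F$ or not, has risk at least $\mathbb Eg(Y)+\gamma$.

Define the tilted laws $\nu_y(a)=\nu(a)e^{-\eta(\ell(a,y)-g(y))}$. Let $r$ be the expected loss of a prediction drawn from $\nu_Y$, and set $I=\mathbb Eg(Y)-r$. Then $I\ge0$, since $\eta I$ is an average relative entropy. Take $\varepsilon=\gamma/16$ and $|\mathcal F|=\lceil e^{\eta n(I+3\varepsilon)}\rceil$.

By the law of large numbers, with probability tending to one the labels have two properties. First, $\frac1n\sum_ig(Y_i)\le\mathbb Eg(Y)+\varepsilon$. Second, a prediction sequence drawn from $\prod_i\nu_{Y_i}$ has average loss within $\varepsilon$ of $r$ with conditional probability at least $1/2$. On such sequences, the density of $\nu^n$ relative to $\prod_i\nu_{Y_i}$ is at least $e^{-\eta n(I+2\varepsilon)}$.

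Given these labels, each member of $\mathcal F$ independently has training loss at most $r+\varepsilon$ with probability at least $\frac12e^{-\eta n(I+2\varepsilon)}$. Therefore $\mathbb E\min_fP_n\ell_f\le r+\varepsilon+o(1)$.

Since $P_n$ is the mean of the empirical distributions of all subsamples of size $t$, we have $\mathbb E\min_fP_t\ell_f\le\mathbb E\min_fP_n\ell_f$ for $t\le n$. Thus

$$\mathbb ET_n+\frac{\ln|\mathcal F|}{\eta n}\le r+I+4\varepsilon+o(1)=\mathbb Eg(Y)+\frac\gamma4+o(1),$$

which proves the claim. ∎

## 5 Conclusions and open problems

Under a bounded mixable loss, an on-line algorithm can overfit beyond the fast rate and ordinary sampling error only by changing its predictions. Averaging gains enough from those changes to cover the additional overfitting. This gives fast complexity terms for arbitrary algorithms, and optimal rates for order-blind ERM over nonconvex classes.

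Several questions remain. The upper and lower tail bounds differ by a factor $(\ln\rho)^{3/2}$, and the constants have not been optimized. We do not know whether Theorem 6 survives tie-breaking that depends on the order of the examples. Finally, our proofs need a bounded loss, and it would be useful to find the weakest tail assumption that can replace it.
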